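# Optimal Rates for Kernel Approximation with Pseudo Landmark Points

Claude

*Autonomous unpublished manuscript*

## Abstract

The Nyström method pays one kernel evaluation per landmark for every test point. Hsieh, Si and Dhillon proposed to enlarge the approximation cheaply with "pseudo landmark points", which in their polynomial form are the products of up to $D$ of the $m$ kernel values. In this paper, we ask how many true landmarks these products are worth. There are about $m^D$ of them, but we show that for the Gaussian kernel the worst-case answer is $m^{(D+1)/2}$. First, for bounded data of dimension $d\le cm$, suitable landmarks give Frobenius error $O(m^{-(D+1)/4})$, compared with the classical $O(m^{-1/2})$. Second, for every distribution on a sphere, about $d+r^{2/(D+1)}$ landmarks match the best rank-$r$ approximation, where "about" hides a subpolynomial factor at fixed accuracy. Third, we prove that neither exponent can be improved, even if products are replaced by arbitrary functions of $D$ kernel values. For example, the quadratic expansion needs about $d+r^{2/3}$ landmarks, whereas any linear Nyström method needs order $r$ in the worst case.

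## 1 Introduction

A Nyström predictor is a linear combination of $m$ kernel values. It therefore lives in a space of dimension at most $m$, and no choice of landmarks can beat the best rank-$m$ approximation of the kernel. Current sampling methods come close to this limit [10, 5].

Pseudo landmark points [12] offer a way around it. Once the $m$ kernel values are known, their low-degree products cost a few multiplications each and can be used as additional features. [12] reported large empirical gains with degree $D=2$. It also proved that using all the monomials is at least as good as fitting individual pseudo landmarks by polynomials. To our knowledge, no error rate or lower bound is known for this scheme. This leaves a basic question: *how many true landmarks does a degree-$D$ expansion replace?*

We answer this question for the Gaussian kernel and every fixed $D$, with the following contributions:

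1. We show that the Frobenius error can be made $O(m^{-(D+1)/4})$, plus a term that vanishes once $m$ exceeds a constant multiple of the input dimension (Theorem 1).
2. We give a randomized construction that competes with the best rank-$r$ approximation of the given distribution. Up to accuracy-dependent and subpolynomial factors, it uses $d+r^{2/(D+1)}$ landmarks and only $r$ of their products (Theorem 2). The main tool is a result on Kronecker product sketches, which we prove with a matrix entropy inequality.
3. We prove matching lower bounds for arbitrary landmarks (Theorem 3). In particular, the count $r^{1/D}$ suggested by the number of monomials is unattainable in the worst case for every $D\ge2$.

Section 2 reviews related work and Section 3 sets up the problem. Sections 4 and 5 present the two upper bounds, and Section 6 presents the lower bounds. The proofs are in the Appendix.

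## 2 Related Work

The closest earlier work is [12], whose construction we analyze. The other relevant results fall into three groups.

**Landmark Selection.** For the Nyström method [20], [10] showed that $r/\epsilon+r-1$ columns give trace error within a factor $1+\epsilon$ of the best rank-$r$ error. [5] obtained nearly the same bound with randomly pivoted Cholesky. For random features, [2] gave upper and lower bounds in terms of the kernel eigenvalues. All these methods spend one evaluation per dimension of the approximating space. Our round-by-round error analysis follows the pattern of [7, 5].

**Structured Features.** Fast transforms reduce the cost per feature [14, 17, 18], and products of random linear forms approximate dot product kernels [13, 1]. Khatri–Rao sketches with nearly linear size in $r$ are analyzed in [4, 3]. Each column of such a sketch has its own independent factors, so it does not reduce the number of landmarks. We need many columns to share a few factors, and Lemma 2 shows that this is possible. Its use of entropy was suggested by distributed quantum compression [11]. Theorem 1 repeatedly combines an exact part with a sampled remainder, an idea familiar from Hutch++ [16].

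**Approximation Theory.** It is classical that nearly coincident Gaussians generate polynomials [8]. Our lower bound counts spherical harmonics, as [9] does for random feature models. The new point is that all functions of $D$ landmarks reach only $O(md^{D-1})$ dimensions of the harmonics of degree $D+1$.

## 3 Background

**Kernel Approximation.** After rescaling, the Gaussian kernel is $K(x,y)=e^{-\|x-y\|^2/2}$. Let $\mu$ be a probability distribution on the ball $\|x\|\le R$ in $\mathbb R^d$, and let $G$ be the integral operator of $K$ on $L^2(\mu)$. Its eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ sum to one, and we write $\tau_r=\sum_{i>r}\lambda_i$. The eigenvalues of $\mathbb E_\mu xx^T$ are $\sigma_1\ge\sigma_2\ge\cdots$, with $\sigma_i=0$ for $i>d$. We use $\|\cdot\|_F$ for the Frobenius (Hilbert–Schmidt) norm.

Put $\omega(x)=e^{-\|x\|^2/2}$, so that $K(x,u)=\omega(x)\omega(u)e^{\langle u,x\rangle}$. Every $f$ in the reproducing kernel Hilbert space (RKHS) has an expansion

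$$f(x)=\sum_{q\ge0}\frac{\langle T_q,\ \omega(x)x^{\otimes q}\rangle}{\sqrt{q!}},\qquad \sum_q\|T_q\|^2=\|f\|_K^2. \tag{1}$$

**Pseudo Landmark Points.** Given landmarks $u_1,\dots,u_m\in\mathbb R^d$, the *degree-$D$ expansion* is the span of the monomials

$$K(\cdot,u_{i_1})\cdots K(\cdot,u_{i_j}),\qquad 1\le j\le D. \tag{2}$$

Let $P$ be the orthogonal projector onto this span in $L^2(\mu)$, and let $\hat G=PGP$. If $\mu$ is the empirical distribution of $n$ points, then $nG$ is the kernel matrix. In that case $n\hat G$ is the approximation $\hat C\hat W\hat C^T$ of [12, 19], where $\hat C$ has the columns (2).

We measure the error in two ways. One is $\|G-\hat G\|_F$, as in [12]. The other is the projection error

$$\operatorname{err}(P)=\operatorname{tr}\big((I-P)G\big),$$

whose minimum over all projectors of rank at most $r$ is $\tau_r$.

Throughout, $D$ and $R$ are fixed, and constants may depend on them. They never depend on $d$ or $\mu$.

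## 4 Error Rates for Pseudo Landmark Points

Both constructions use small groups of nearby landmarks. An *atom of order $q$* is a function

$$\omega(x)\,e^{\langle w,x\rangle}\prod_{l=1}^q\big(c_l+\langle v_l,x\rangle\big), \tag{3}$$

and we say that it *costs* $2^q$ landmarks.

**Lemma 1.** *As $h\to0$, the atom (3) is a uniform limit on the ball of linear combinations of the functions $K(\cdot,\,w+h\sum_{l\in S}v_l)$, $S\subseteq\{1,\dots,q\}$.*

To see this, replace each affine factor $t$ by $(e^{ht}-1)/h$ and expand the product. Products of at most $D$ atoms are therefore limits of functions in the degree-$D$ expansion.

**Theorem 1.** *There are constants $C,c>0$ with the following property. For every distribution $\mu$ on the ball and every $m\ge1$, there is a random set of at most $m$ landmarks whose degree-$D$ expansion satisfies*

$$\mathbb E\|G-\hat G\|_F\le2\Delta\qquad\text{with}\qquad\Delta=C\Big(m^{-(D+1)/4}+\sqrt{\sigma_{\lceil cm\rceil}}\Big).$$

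*Moreover, $\mathbb E\|f-Pf\|_{L^2(\mu)}^2\le\Delta^2\|f\|_K^2$ for every $f$ in the RKHS.*

The proof is in Appendix 7.1. The second term in $\Delta$ is zero when $cm>d$. It is also small for $m<d$ if the input spectrum decays quickly. The landmarks do not depend on $f$, so they can be chosen before training.

The idea is to multiply the residual of an existing approximation by an independent Monte Carlo estimate. The two errors then multiply, and two additional degrees gain a factor $m^{-1/2}$.

## 5 Matching the Best Rank-r Approximation

Theorem 1 does not exploit fast decay of the kernel eigenvalues. In this section, we compete with $\tau_r$ itself. Given an integer $r\ge1$ and $\epsilon,\delta\in(0,1)$, set $\ell=\max\{\log(3r/\delta),\ell_0\}$, where $\ell_0$ is a sufficiently large constant. Define

$$N=\Big\lceil\frac{2\ell}{\log\ell}\Big\rceil,\quad B=\big\lceil e^{\sqrt\ell}\big\rceil,\quad V_0=re^{4N},\quad b=V_0^{2/(D+1)},\quad s_0=1+D\lceil\log_2N\rceil .$$

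We will sketch the feature map $\phi(x)=\omega(x)\,(1,x/\sqrt N)^{\otimes N}$.

**Random Grids.** A *shape* is a partition of $\{1,\dots,N\}$ into intervals $J_1,\dots,J_s$, called blocks, together with positive integer *sizes* $a_1,\dots,a_s$. Its *volume* is $V=\prod_ja_j$. Let $Z_j$ have $a_j$ independent columns, each distributed as $a_j^{-1/2}\bigotimes_{l\in J_j}g_l$ for independent standard Gaussian vectors $g_l\in\mathbb R^{d+1}$. The *random grid* of this shape is

$$Z=Z_1\otimes\cdots\otimes Z_s,$$

with independent factors. It has $V$ columns and satisfies $\mathbb EZZ^T=I$.

A shape is *admissible* if $s\le s_0$, $V\le V_0$, all sizes belong to $\{1,B,B^2,\dots\}$, and every block with $a_j>b$ has $|J_j|=1$.

For a positive semidefinite matrix $X$, let $\rho(X)=\sum_i\min\{\lambda_i(X),1\}$. This is a stable substitute for the rank. The next lemma says that every subspace of dimension at most $r$ is partly preserved by some admissible grid.

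**Lemma 2.** *Let $\Pi$ be an orthogonal projector on $(\mathbb R^{d+1})^{\otimes N}$ of rank $k$, where $1\le k\le r$. Then some admissible shape satisfies $\mathbb E\,\rho(Z^T\Pi Z)\ge ke^{-N}$.*

The proof is in Appendix 7.2.

**Packing the Blocks.** Each coordinate of $Z^T\phi(x)$ has one factor per block, but we may multiply only $D$ atoms. We therefore group the blocks into bins. The *load* of a bin is the product of its sizes. Start with one bin per block, and merge two bins whenever the product of their loads is at most $b$.

Suppose that $t\ge2$ bins remain. Any two of their loads have product greater than $b$. Multiplying these inequalities around a cycle gives

$$b^t<V^2\le V_0^2=b^{D+1},\qquad\text{so}\qquad t\le D. \tag{4}$$

This bin packing bound is the source of the exponent $2/(D+1)$.

A bin of load at most $b$ needs at most $b$ atoms, one for each choice of a column from each of its blocks. A bin of larger load consists of a single tensor position. Its factors are affine functions of $x$, so $\min\{a_j,d+1\}$ atoms suffice to span them. Algorithm 1 summarizes the construction.

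```
Algorithm 1: Landmark Selection by Random Grids
Input : dimension d, degree D, target rank r, accuracies ε, δ.
Output: landmarks and a list of degree-D monomials.
Repeat ⌈2ℓ·exp(6N)/ε⌉ times:
    Draw an admissible shape uniformly at random, and draw its grid.
    Pack the blocks into D bins. An empty bin gets the atom ω.
    Form the atoms of each bin.
    Record every product of one atom from each bin.
Replace the atoms by landmarks (Lemma 1), with h chosen as in Appendix 7.3.
Expand the recorded products into monomials.
```

**Theorem 2.** *Let $\mu$ be any distribution on the sphere $\|x\|=R$. Algorithm 1 returns $m$ landmarks and $p$ monomials, where*

$$m\le\frac L\epsilon\Big(d+r^{2/(D+1)}\Big),\qquad p\le\frac L\epsilon\,r,\qquad L=e^{O(\ell/\log\ell)}.$$

*The projector $P$ onto the span of these monomials satisfies*

$$\mathbb E\operatorname{err}(P)\le(1+\epsilon)\tau_r+\delta .$$

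*The same holds for every distribution on the ball if each monomial is multiplied by $\omega(x)^{1-D}$.*

The proof is in Appendix 7.3. Note that $L=(r/\delta)^{o(1)}$ as $r/\delta\to\infty$, and that keeping all the monomials can only reduce the error. Apart from the step $h$, the construction does not look at the data.

A prediction takes $O(md+Dp)$ operations. Up to the factor $L/\epsilon$, this is $d^2+dr^{2/(D+1)}+r$, compared with $dr$ for $r$ true landmarks.

## 6 Lower Bounds

We now show that both theorems have optimal exponents. The lower bound applies to a larger class of features than (2).

**Theorem 3.** *Let $c_0=1/(3e(D+1)!)$, let $d$ be sufficiently large, and let $\mu$ be uniform on the unit sphere of $\mathbb R^d$. Take any $m$ landmarks. Let $P$ project onto the closed span of any family of functions in $L^2(\mu)$, each of which depends on $x$ only through at most $D$ of the $m$ kernel values. Then, for a constant $c_1>0$:*

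*(a) If $m\le c_0d^2$, then $\|G-PGP\|_F\ge c_1d^{-(D+1)/2}$, and $\operatorname{err}(P)\ge\tau_r+c_0$ for $r=d^{D+1}$.*

*(b) If $m\le c_0d$, then $\|G-PGP\|_F\ge c_1d^{-1/2}$, and $\operatorname{err}(P)\ge\tau_r+c_0$ for $r=d+1$.*

The proof is in Appendix 7.4. Taking $d=\lceil\sqrt{m/c_0}\,\rceil$ in (a) gives error $\Omega(m^{-(D+1)/4})$. For large $m$ the second term in Theorem 1 vanishes in this example, so the first term is sharp up to a constant. Part (a) also shows that the guarantee of Theorem 2 with $\epsilon=\delta=c_0/3$ requires $m>c_0r^{2/(D+1)}$. Since $\sigma_1=\dots=\sigma_d=1/d$, part (b) shows that for $D\ge2$ we can drop neither the term $\sqrt{\sigma_{\lceil cm\rceil}}$ in Theorem 1 nor the term $d$ in Theorem 2.

Table 1: Optimal worst-case rates when the dimension terms do not dominate. The middle column is at fixed small accuracy and omits a factor $r^{o(1)}$.

| Expansion | Landmarks to match rank $r$ | Frobenius error |
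|---|---|---|
| $D=1$ (Nyström, known) | $r$ | $m^{-1/2}$ |
| $D=2$ (used in [12]) | $r^{2/3}$ | $m^{-3/4}$ |
| $D=3$ | $r^{1/2}$ | $m^{-1}$ |
| general $D$ | $r^{2/(D+1)}$ | $m^{-(D+1)/4}$ |

These results describe the approximation power of the scheme in exact arithmetic. Our landmarks are out-of-sample and nearly coincident, the constants are large, and we have not run experiments. We do not claim a faster running time than methods based on fast transforms. The lower bound concerns a population distribution. It does not cover the triangle inequality variant in [12], where each feature depends on all $m$ landmarks.

## References

[1] T. D. Ahle, M. Kapralov, J. B. T. Knudsen, R. Pagh, A. Velingker, D. P. Woodruff, and A. Zandieh. Oblivious sketching of high-degree polynomial kernels. In *SODA*, 2020.

[2] F. Bach. On the equivalence between kernel quadrature rules and random feature expansions. *JMLR*, 18, 2017.

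[3] L. Beretta and C. Musco. A tight analysis of Khatri-Rao oblivious subspace embeddings. arXiv:2608.28094, 2026.

[4] C. Camaño, E. N. Epperly, R. A. Meyer, and J. A. Tropp. Faster linear algebra algorithms with structured random matrices. arXiv:2508.21189, 2025.

[5] Y. Chen, E. N. Epperly, J. A. Tropp, and R. J. Webber. Randomly pivoted Cholesky: Practical approximation of a kernel matrix with few entry evaluations. arXiv:2207.06503, 2022.

[6] F. Dai and Y. Xu. *Approximation Theory and Harmonic Analysis on Spheres and Balls*. Springer, 2013.

[7] A. Deshpande, L. Rademacher, S. Vempala, and G. Wang. Matrix approximation and projective clustering via volume sampling. *Theory of Computing*, 2:225–247, 2006.

[8] T. A. Driscoll and B. Fornberg. Interpolation in the limit of increasingly flat radial basis functions. *Comput. Math. Appl.*, 43:413–422, 2002.

[9] B. Ghorbani, S. Mei, T. Misiakiewicz, and A. Montanari. Linearized two-layers neural networks in high dimension. *Ann. Statist.*, 49(2), 2021.

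[10] V. Guruswami and A. K. Sinop. Optimal column-based low-rank matrix reconstruction. In *SODA*, 2012.

[11] M. Horodecki, J. Oppenheim, and A. Winter. Quantum state merging and negative information. *Comm. Math. Phys.*, 269:107–136, 2007.

[12] C.-J. Hsieh, S. Si, and I. S. Dhillon. Fast prediction for large-scale kernel machines. In *NIPS*, 2014.

[13] P. Kar and H. Karnick. Random feature maps for dot product kernels. In *AISTATS*, 2012.

[14] Q. V. Le, T. Sarlós, and A. J. Smola. Fastfood – approximating kernel expansions in loglinear time. In *ICML*, 2013.

[15] G. Lindblad. Completely positive maps and entropy inequalities. *Comm. Math. Phys.*, 40:147–151, 1975.

[16] R. A. Meyer, C. Musco, C. Musco, and D. P. Woodruff. Hutch++: Optimal stochastic trace estimation. In *SOSA*, 2021.

[17] S. Si, C.-J. Hsieh, and I. S. Dhillon. Computationally efficient Nyström approximation using fast transforms. In *ICML*, 2016.

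[18] T. Wagner. New bounds for kernel sums via fast spherical embeddings. arXiv:2605.01263, 2026.

[19] S. Wang and Z. Zhang. Improving CUR matrix decomposition and the Nyström approximation via adaptive sampling. *JMLR*, 14:2729–2769, 2013.

[20] C. K. I. Williams and M. Seeger. Using the Nyström method to speed up kernel machines. In *NIPS*, 2001.

## 7 Appendix

### 7.1 Proof of Theorem 1

*Proof.* The constant $C$ may change from line to line. We view tensors as vectors. For a random tensor $X$, put

$$\|X\|_*=\sup_{\|T\|=1}\big(\mathbb E\langle T,X\rangle^2\big)^{1/2}=\|\mathbb EXX^T\|_2^{1/2},$$

where the expectation is over $x\sim\mu$ and all Gaussian draws. This norm does not increase under fixed orthogonal projections or permutations of tensor factors. Also,

$$\mathbb E[YY^T\mid X]\preceq\beta^2I\quad\Longrightarrow\quad\|X\otimes Y\|_*\le\beta\|X\|_*, \tag{5}$$

because then $\mathbb E[XX^T\otimes YY^T]\preceq\beta^2\,\mathbb E[XX^T]\otimes I$. In particular, (5) applies when $\|Y\|\le\beta$.

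**Sampling.** For $s\in\{0,1,2\}$, $q\ge0$ and independent standard Gaussian vectors $g_0,\dots,g_q\in\mathbb R^d$, consider

$$\omega(x)\,e^{\sqrt s\langle g_0,x\rangle}\prod_{l=1}^q\langle g_l,x\rangle\ \ g_1\otimes\cdots\otimes g_q .$$

This is an atom times a tensor that does not depend on $x$. Given $x$, its mean is $\omega^{1-s}x^{\otimes q}$. Its second moment matrix is at most $e^{4R^2}(3R^2)^qI$, since $\mathbb E\langle g,x\rangle^2gg^T=\|x\|^2I+2xx^T$.

For an integer $M\ge1$, let $Y_q^{s,M}$ be the average of $\lfloor M/4^q\rfloor$ independent copies, or zero if $M<4^q$. In either case, the error $\eta=Y_q^{s,M}-\omega^{1-s}x^{\otimes q}$ satisfies

$$\mathbb E[\eta\eta^T\mid x]\preceq C^{q+1}M^{-1}I. \tag{6}$$

The whole family $(Y_q^{s,M})_{q\ge0}$ costs at most $\sum_q2^qM/4^q=2M$ landmarks.

Let $Q_k$ project onto the top $k$ eigenvectors of $\mathbb Exx^T$, with $Q_k=I$ if $k\ge d$. Put $y=Q_Mx$. We always include the atom $\omega$ and the atoms $\omega\langle e_i,x\rangle$ for the top $\min\{M,d\}$ eigenvectors $e_i$. They cost at most $2M+1$.

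We say that a tensor has *degree* at most $j$ if its entries are linear combinations of products of between one and $j$ chosen atoms. We claim that for each $1\le j\le D$, atoms of total cost at most $CM$ give tensors $A_0=\omega,A_1,A_2,\dots$ of degree at most $j$ with

$$\|A_q-\omega y^{\otimes q}\|_*\le C^{q+1}M^{-(j+1)/4}. \tag{7}$$

We use the following telescoping identity, valid for any vector $v$ and any sequence with $A_0=\omega$:

$$\omega v^{\otimes q}=A_q+\sum_{i=1}^q(A_{i-1}\otimes v-A_i)\otimes v^{\otimes(q-i)}. \tag{8}$$

**Degree one.** Take $A_q=Q_M^{\otimes q}Y_q^{0,M}$ and apply (6).

**Degree two.** Let $k=\lfloor\sqrt M\rfloor$, $v=Q_kx$ and $z=y-v$. Then

$$\|\omega z\|_*^2\le\sigma_{k+1}\le R^2/(k+1)\le R^2M^{-1/2}.$$

Put $A_q^\circ=Q_k^{\otimes q}Y_q^{0,k}$ and $X_i=A_{i-1}^\circ\otimes v-A_i^\circ$. We can write

$$X_i=(A^\circ_{i-1}-\omega v^{\otimes(i-1)})\otimes v-(A_i^\circ-\omega v^{\otimes i}),$$

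so (5) and (6) give $\|X_i\|_*\le C^{i+1}M^{-1/4}$.

An atom of $Y^{0,k}$ times one of the first $k$ principal coordinates is again an atom. Including all of these costs at most $4k^2\le4M$, and it makes every $X_i$ of degree one. By (8) and a second telescoping sum,

$$\omega y^{\otimes q}=A_q^\circ+\sum_{i=1}^qX_i\otimes v^{\otimes(q-i)}+\sum_{i=1}^qv^{\otimes(i-1)}\otimes\omega z\otimes y^{\otimes(q-i)} .$$

In each summand, the factors other than $X_i$ or $\omega z$ form a fixed orthogonal projection of $x^{\otimes t}$ for some $t<q$. Define $A_q$ by replacing this $x^{\otimes t}$ with $Y_t^{1,M}$, using fresh draws. Then $A_q$ has degree at most two. By (5) and (6), each summand changes by at most $C^{q+1}M^{-1/4}M^{-1/2}$ in $\|\cdot\|_*$. This proves (7) for $j=2$.

**From degree $j$ to degree $j+2$.** Given tensors satisfying (7), put $X_i=A_{i-1}\otimes y-A_i$. As above, $\|X_i\|_*\le C^{i+1}M^{-(j+1)/4}$. The tensor $\omega X_i=A_{i-1}\otimes\omega y-\omega A_i$ has degree at most $j+1$. With fresh draws, define

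$$A_q'=A_q+\sum_{i=1}^q\omega X_i\otimes Q_M^{\otimes(q-i)}Y_{q-i}^{2,M}.$$

This has degree at most $j+2$, and the additional cost is at most $2M$. By (8),

$$A_q'-\omega y^{\otimes q}=\sum_{i=1}^qX_i\otimes\omega\,Q_M^{\otimes(q-i)}\big(Y_{q-i}^{2,M}-\omega^{-1}x^{\otimes(q-i)}\big).$$

Now (5) and (6) give the further factor $M^{-1/2}$. This proves the claim.

**Conclusion.** Take $j=D$. Telescoping and (5) give

$$\|\omega x^{\otimes q}-\omega y^{\otimes q}\|_*\le qR^{q-1}\sqrt{\sigma_{M+1}}.$$

Choose $q_0$ with $\sum_{q>q_0}R^q/\sqrt{q!}\le M^{-(D+1)/4}$. For $f$ as in (1), put $\tilde f=\sum_{q\le q_0}\langle T_q,A_q\rangle/\sqrt{q!}$. Since $\sum_qC^{q+1}/\sqrt{q!}$ converges,

$$\big(\mathbb E\|f-\tilde f\|_{L^2(\mu)}^2\big)^{1/2}\le C\big(M^{-(D+1)/4}+\sqrt{\sigma_{M+1}}\big)\|f\|_K .$$

For each draw, apply Lemma 1 with $h$ so small that $A_0,\dots,A_{q_0}$ each change by at most $M^{-(D+1)/4}$ in Euclidean norm on the ball. This choice does not depend on $f$. It places $\tilde f$ in the degree-$D$ expansion and only changes the constant.

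If the total cost is at most $C_1M$, take $M=\lfloor m/C_1\rfloor$ and $c=1/C_1$. When $m<C_1$, the bound follows from $\|f\|_{L^2(\mu)}\le\|f\|_K$. This proves the statement about $f$.

Finally, $\|K(\cdot,x')\|_K=1$, so

$$\mathbb E\|(I-P)G\|_F^2=\int\mathbb E\|(I-P)K(\cdot,x')\|^2_{L^2(\mu)}\,d\mu(x')\le\Delta^2.$$

The Frobenius bound follows from $G-PGP=(I-P)G+PG(I-P)$. □

### 7.2 Proof of Lemma 2

*Proof.* On positive semidefinite matrices, $\rho$ is monotone and concave. It satisfies $\rho(YY^T)=\rho(Y^TY)$, and $\rho(QXQ)\le\rho(X)$ for every orthogonal projector $Q$. Since $\min\{t,1\}\ge t-t^2/4$,

$$\rho(X)\ge\operatorname{tr}X-\tfrac14\operatorname{tr}X^2. \tag{9}$$

A standard Gaussian vector satisfies $\mathbb E\|Yg\|^4\le3\|Y\|_F^4$ for every matrix $Y$. Applying this once for each factor of $\xi=g_1\otimes\cdots\otimes g_N$ gives

$$\mathbb E\|\Pi\xi\|^4\le3^Nk^2. \tag{10}$$

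For a given shape, write $\psi=\mathbb E\rho(Z^T\Pi Z)=\mathbb E\rho(\Pi ZZ^T\Pi)\le k$. We start from a simple shape and modify it by two operations.

**Initial shape.** Take one block, whose size $a$ is the smallest power of $B$ with $a\ge3^Nr$. For large $\ell$ we have $a\le3^NrB\le V_0$. The matrix $X=\Pi ZZ^T\Pi$ satisfies $\mathbb E\operatorname{tr}X=k$ and, by (10), $\mathbb E\operatorname{tr}X^2\le k+3^Nk^2/a\le2k$. Hence $\psi\ge k/2$ by (9).

**Splitting.** Cut a block of size $a$ into two intervals and give each the size $a$. This does not decrease $\psi$. Indeed, the $a^2$ pairs of columns of the two new blocks split into $a$ cyclic diagonals $\{(i,i+t\bmod a)\}_i$. After rescaling, each diagonal has the distribution of the old block. The new $ZZ^T$ is therefore an average of $a$ matrices distributed as the old one, and $\rho$ is concave.

**Thinning.** Suppose that all sizes are powers of $B$ and that

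$$\psi V\ge3^Nk^2(e^2B)^s. \tag{11}$$

We show that some size $a_j>1$ can be divided by $B$ so that the new shape satisfies

$$\psi_{\rm new}\ge\frac{\psi}{2\log(V/\psi)}. \tag{12}$$

Note that (11) implies $V>1$ and $V/\psi>1$.

Let $\Gamma=Z^T\Pi Z$, and obtain $H$ by truncating the eigenvalues of $\Gamma$ at one. Then $0\preceq H\preceq I$, $H\preceq\Gamma$ and $\mathbb E\operatorname{tr}H=\psi$. Rows and columns are indexed by tuples $i=(i_1,\dots,i_s)$. Let $\mathcal D_j$ be the map that sets the $(i,i')$ entry to zero whenever $i_j\ne i_j'$. These maps commute, and their composition extracts the diagonal.

Put $S(X)=-\operatorname{tr}X\log X$. Lindblad's theorem [15] states that the relative entropy $\operatorname{tr}X(\log X-\log Y)$ of two positive semidefinite matrices with equal traces does not increase when the same completely positive, trace-preserving map is applied to both. Any composition $\mathcal D$ of the maps $\mathcal D_j$ is such a map. Moreover, the relative entropy of $X$ and $\mathcal D_jX$ equals $S(\mathcal D_jX)-S(X)$. Hence

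$$S(\mathcal D_j\mathcal DH)-S(\mathcal DH)\le S(\mathcal D_jH)-S(H).$$

Apply the maps with $a_j>1$ one after another and sum these inequalities. There is at least one such map, and $S(H)\ge0$, so

$$S(\operatorname{diag}H)\le\sum_{j:\,a_j>1}S(\mathcal D_jH). \tag{13}$$

Each $\Gamma_{ii}$ is distributed as $\|\Pi\xi\|^2/V$, so (10) gives $\mathbb E\sum_iH_{ii}^2\le3^Nk^2/V$. We apply Jensen's inequality jointly over the draw and the index $i$, with weights $H_{ii}/\psi$. Together with (11), this yields

$$\mathbb ES(\operatorname{diag}H)\ge\psi\log\frac{\psi}{\mathbb E\sum_iH_{ii}^2}\ge s\psi(\log B+2).$$

By (13), there is a fixed $j$ with $a_j>1$ and $\mathbb ES(\mathcal D_jH)\ge\psi(\log B+2)$.

Let $\psi'$ be the expected sum of those eigenvalues of $\mathcal D_jH$ that are at most $1/B$. An eigenvalue $\nu>1/B$ contributes at most $\nu\log B$ to the entropy. For the others we use

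$$\nu\log(1/\nu)\le\nu\log(V/\psi)+\frac{\psi}{eV}.$$

There are $V$ eigenvalues, so $\psi(\log B+2)\le\psi\log B+\psi'\log(V/\psi)+\psi/e$. Thus $\psi'\ge\psi/\log(V/\psi)$.

Let $Q$ be the spectral projector of $\mathcal D_jH$ for $[0,1/B]$, and put $H'=QHQ$. The matrix $Q$ is block diagonal with respect to $i_j$. Therefore $\mathcal D_jH'=Q(\mathcal D_jH)Q\preceq I/B$ and $\mathbb E\operatorname{tr}H'=\psi'$. Also $H'\preceq I$.

Independently of $Z$, keep a uniformly random set of $a_j/B$ values of $i_j$, and let $\mathcal I$ be the set of surviving tuples. Then $\sqrt BZ_{:,\mathcal I}$ is a random grid of the new shape. Each value survives with probability $1/B$, and each pair of distinct values with probability at most $1/B^2$. So $X=BH'_{\mathcal I,\mathcal I}$ satisfies

$$\mathbb E_{\mathcal I}\operatorname{tr}X=\operatorname{tr}H',\qquad\mathbb E_{\mathcal I}\operatorname{tr}X^2\le\|H'\|_F^2+B\|\mathcal D_jH'\|_F^2\le2\operatorname{tr}H'.$$

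The matrix $X$ is the compression of $BH_{\mathcal I,\mathcal I}$ by the projector $Q_{\mathcal I,\mathcal I}$, so $\rho(B\Gamma_{\mathcal I,\mathcal I})\ge\rho(X)$. By (9), $\psi_{\rm new}\ge\psi'/2$, which proves (12).

**Reaching an admissible shape.** Perform $\lceil\log_2N\rceil$ stages. In each stage, first split every block with $a_j>b$ and $|J_j|>1$ into two intervals of nearly equal length. Then thin until the volume is at most $V_0$.

A stage starts with volume at most $V_0=b^{(D+1)/2}$. It therefore splits at most $D$ blocks, and the number of blocks never exceeds $s_0$. After splitting, the volume is at most $V_0^2$. Since $\log V_0\le2\ell$, a stage needs at most $\lceil2\sqrt\ell\rceil$ thinnings. The total number of thinnings is $O(\sqrt\ell\log\ell)$.

We check by induction that every thinning is permitted. Suppose that $\psi\ge ke^{-N}$ and $V_0<V\le V_0^2$. For large $\ell$,

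$$\frac{\psi V}{3^Nk^2}\ge\frac{e^{3N}}{3^N}\ge e^N\ge(e^2B)^{s_0},$$

because $s_0\log(e^2B)=O(\sqrt\ell\log\ell)=o(N)$. Thus (11) holds. By (12), the thinning reduces $\psi$ by a factor of at most $2(4\ell+N)\le10\ell$. Counting all thinnings so far, we still have

$$\psi\ge\tfrac k2\exp\big(-O(\sqrt\ell\log^2\ell)\big)\ge ke^{-N},$$

which closes the induction.

Sizes never increase. A final block of size greater than $b$ was therefore halved at every stage until its length was one. Hence the final shape is admissible. □

### 7.3 Proof of Theorem 2

*Proof.* Let $G_N$ be the integral operator with kernel $\omega(x)\omega(y)\sum_{q\le N}\langle x,y\rangle^q/q!$. Then $G_N\preceq G$, and for large $\ell$,

$$\operatorname{tr}(G-G_N)\le\frac{R^{2N+2}}{(N+1)!}\le e^{-\ell}. \tag{14}$$

Let $\Phi$ map a tensor $T$ to $\langle T,\phi(\cdot)\rangle\in L^2(\mu)$. The operator $\Phi\Phi^*$ has kernel $\omega(x)\omega(y)(1+\langle x,y\rangle/N)^N$. For $q\le N$ we have $e^{-N}\le N!/N^N\le q!\binom NqN^{-q}\le1$. Comparing coefficients gives

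$$e^{-N}G_N\preceq\Phi\Phi^*\preceq G_N. \tag{15}$$

By (4), the products recorded in one round span a space that contains the columns of $\Phi Z$, each multiplied by $\omega^{D-1}$. On a sphere this factor is constant, and on the ball it is removed by the stated rescaling. We therefore first bound the error of the span of the columns of $\Phi Z$ over all rounds.

**One round.** Let $P$ project onto the columns collected so far, and condition on it. Put $\mathcal E=\operatorname{tr}((I-P)G_N)$ and $F=(I-P)\Phi$, and suppose that $\mathcal E>\tau_r$.

The $i$-th eigenvalue of $(I-P)G_N(I-P)$ is at most $\lambda_i$, so its top $r$ eigenvalues sum to at least $\mathcal E-\tau_r$. Let $\theta_1\ge\theta_2\ge\cdots$ be the eigenvalues of $F^*F$, padded with zeros. By (15),

$$\|F\|_F^2\le\mathcal E,\qquad\sum_{i\le r}\theta_i\ge e^{-N}(\mathcal E-\tau_r).$$

Since $\sum_{i\le r}1/i\le1+\ell$, some $k\le r$ satisfies

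$$k\theta_k\ge\frac{e^{-N}(\mathcal E-\tau_r)}{1+\ell}. \tag{16}$$

Let $\Pi$ project onto the top $k$ eigenvectors of $F^*F$. Let $Z$ be a grid of the shape given by Lemma 2, and let $P'$ project onto the range of $FZ$. Adding the columns of $\Phi Z$ reduces $\mathcal E$ by $\operatorname{tr}(P'G_N)\ge\|P'F\|_F^2$.

Put $\Gamma=Z^T\Pi Z$ and $W=\max(\Gamma,I)^{-1}Z^T\Pi$, where the maximum acts on eigenvalues. Then $WW^T\preceq I$. Since $\Pi F^*F\succeq\theta_k\Pi$,

$$\theta_k\,\rho(\Gamma)\le\operatorname{tr}(WF^*FZ)=\langle FZW,P'F\rangle\le\|FZ\|_F\,\|P'F\|_F .$$

Take expectations, and use the Cauchy–Schwarz inequality with $\mathbb E\|FZ\|_F^2=\|F\|_F^2$. Lemma 2 and (16) give

$$\mathbb E\|P'F\|_F^2\ge\frac{(k\theta_ke^{-N})^2}{\mathcal E}\ge\frac{e^{-4N}}{(1+\ell)^2}\cdot\frac{(\mathcal E-\tau_r)^2}{\mathcal E}.$$

An admissible shape has at most $s_0$ blocks. Each block is specified by a length at most $N$ and an exponent $\log_Ba_j\le2\sqrt\ell$. So there are at most $\exp(O(\log^2\ell))\le e^N$ admissible shapes, and the algorithm draws the shape above with probability at least $e^{-N}$. No shape increases $\mathcal E$. The expected decrease is therefore at least

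$$e^{-6N}(\mathcal E-\tau_r)^2/\mathcal E.$$

**All rounds.** If $\mathcal E>(1+\epsilon)\tau_r$, then $(\mathcal E-\tau_r)/\mathcal E\ge\epsilon/2$. In all cases, the expected decrease is thus at least $\frac\epsilon2e^{-6N}\big(\mathcal E-(1+\epsilon)\tau_r\big)$. Initially $\mathcal E\le1$, so after $t=\lceil2\ell e^{6N}/\epsilon\rceil$ rounds,

$$\mathbb E\,\mathcal E-(1+\epsilon)\tau_r\le\big(1-\tfrac\epsilon2e^{-6N}\big)^t\le e^{-\ell}.$$

Since $G_N$ has finite rank, $\mathcal E$ is a finite sum of squared distances from fixed functions to the span. By Lemma 1, each nearest point is a uniform limit, as $h\to0$, of combinations of the returned monomials. For each draw, choose $h$ so small that passing to these monomials increases $\mathcal E$ by at most $e^{-\ell}$. Together with (14),

$$\mathbb E\operatorname{err}(P)\le(1+\epsilon)\tau_r+3e^{-\ell}\le(1+\epsilon)\tau_r+\delta .$$

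**Cost.** One round uses at most $D\big(2^Nb+2(d+1)\big)$ landmarks. It records at most $V_0$ products. The orders of the atoms in each product sum to $N$, so each product expands into at most $2^N$ monomials. Multiplying by $t$ and using $b\le e^{4N}r^{2/(D+1)}$ gives the stated bounds with $L=e^{O(N)}$. □

### 7.4 Proof of Theorem 3

*Proof.* Let $\mathcal Y_q$ be the space of homogeneous harmonic polynomials of degree $q$, and let $n_q$ be its dimension. We use the following standard facts [6, Chapter 1]. The spaces $\mathcal Y_q$ are mutually orthogonal in $L^2(\mu)$, and $n_q\sim d^q/q!$ as $d\to\infty$ for fixed $q$. By the Funk–Hecke formula, $G$ acts on $\mathcal Y_q$ as a scalar $\gamma_q\ge0$, and every $T\in\mathcal Y_q$ satisfies

$$\int e^{\langle w,x\rangle}T(x)\,d\mu=\beta_q(\|w\|)\,T(w),\qquad\int\frac{\langle w,x\rangle^q}{q!}T(x)\,d\mu=\frac{T(w)}{d(d+2)\cdots(d+2q-2)} \tag{17}$$

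for a scalar function $\beta_q$.

On the unit sphere, $K(x,y)=e^{-1}\sum_j\langle x,y\rangle^j/j!$, and every term is positive semidefinite. Keeping only the term $j=q$ and using (17), we obtain

$$\liminf_{d\to\infty}n_q\gamma_q\ge\pi_q:=\frac1{e\,q!}. \tag{18}$$

Note that $\sum_q\pi_q=\sum_qq\pi_q=\sum_qq(q-1)\pi_q=1$.

**Part (a).** For $q>D$, define

$$\mathcal N_q=\{T\in\mathcal Y_q:\ \partial_{u_i}^2T=0\ \text{ for } i=1,\dots,m\}.$$

Each $\partial_{u_i}^2$ maps $\mathcal Y_q$ into $\mathcal Y_{q-2}$. Hence, uniformly over the landmarks,

$$\dim\mathcal N_q\ge n_q-mn_{q-2}\ge\big(1-c_0q(q-1)-o(1)\big)n_q. \tag{19}$$

Take $T\in\mathcal N_q$ and any $D$ landmarks, with repetitions allowed. The polynomial $T(t_1u_{i_1}+\dots+t_Du_{i_D})$ is affine in each $t_j$, so its total degree is at most $D$. It is also homogeneous of degree $q>D$, so it is zero. Thus $T$ vanishes on the span $W$ of these landmarks.

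By (17), $T$ is orthogonal to $e^{\langle w,\cdot\rangle}$ for all $w\in W$. By the Stone–Weierstrass theorem, these exponentials span a dense subspace of the square-integrable functions of the projection of $x$ onto $W$. On the sphere, the $D$ kernel values depend only on this projection. Therefore $PT=0$ and $(G-PGP)T=\gamma_qT$.

For $q=D+1$ and large $d$, (19) gives $\dim\mathcal N_q\ge n_q/2$. By (18),

$$\|G-PGP\|_F^2\ge\gamma_q^2n_q/2\ge c_1^2d^{-(D+1)}.$$

Next, $\operatorname{err}(P)\ge\sum_{q>D}\gamma_q\dim\mathcal N_q$. Fatou's lemma, (18) and (19) give

$$\operatorname{err}(P)\ge\sum_{q>D}\pi_q-c_0-o(1).$$

On the other hand, $\sum_{q\le D+1}n_q\le r=d^{D+1}$ for large $d$, so

$$\tau_r\le1-\sum_{q\le D+1}n_q\gamma_q\le\sum_{q>D+1}\pi_q+o(1).$$

Hence $\operatorname{err}(P)-\tau_r\ge\pi_{D+1}-c_0-o(1)=2c_0-o(1)$, which is at least $c_0$ for large $d$.

**Part (b).** For $q\ge1$, use instead the polynomials $T\in\mathcal Y_q$ with $\partial_{u_i}T=0$ for all $i$. They vanish on the span of all the landmarks, so again $PT=0$. They form a space of dimension at least

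$$n_q-mn_{q-1}\ge(1-c_0q-o(1))n_q.$$

The case $q=1$ gives the Frobenius bound. Summing over $q$ as above gives $\operatorname{err}(P)\ge\sum_{q\ge1}\pi_q-c_0-o(1)$. Since $n_0+n_1=d+1$, we also have $\tau_{d+1}\le\sum_{q\ge2}\pi_q+o(1)$. The difference is at least $1/e-c_0-o(1)$, which exceeds $c_0$ for large $d$. □
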